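\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FR}{\mathcal{F}_{\mathrm{RLT}}}
\newcommand{\FS}{\mathcal{F}_{\mathrm{SDP\text{-}RLT}}}
\newcommand{\Hull}{\mathcal{H}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\LR}{\Lambda_{\mathrm{R}}}
\newcommand{\LS}{\Lambda_{\mathrm{SR}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Density Characterization of the Gap Between SDP-RLT\\ and the Convex Hull for Bilinear Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

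\begin{document}
\maketitle

\begin{abstract}
A relaxation of a bilinear function on a box is commonly judged by the distance between its upper and lower estimates at a point, divided by the same distance for the convex hull.
For the reformulation-linearization technique (RLT), the worst ratio in $n$ variables is known to have order $\sqrt n$.
We determine this ratio for the SDP-RLT relaxation, which adds a semidefinite programming (SDP) constraint.
Grothendieck's inequality bounds it by a constant at the center of the box, but its worst value over the box has order $(n/\ln n)^{1/4}$.
More generally, we express the ratio for every graph of bilinear terms, up to absolute constants, by the density of unbalanced bipartite subgraphs.
In particular, it is bounded on a class of graphs if and only if the graphs are unions of boundedly many forests.
Adding any fixed level of the RLT hierarchy does not change its order.
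We also show that every semidefinite relaxation of size $\exp(n^{o(1)})$ for the complete graph has ratio at least $n^{1/8-o(1)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f(\bm x)=\sum_{ij\in E}c_{ij}x_ix_j$ be a bilinear function on $[0,1]^n$ whose terms are the edges of a graph $G(V,E)$.
Global optimization methods replace such a function by a convex underestimator and a concave overestimator.
The best pair, the envelopes of $f$, is hard to compute.
The reformulation-linearization technique (RLT) obtains a tractable pair from the McCormick inequalities~\citep{mccormick,sheraliadams}, and the SDP-RLT relaxation tightens it by a semidefinite programming (SDP) constraint~\citep{anstreicher}.
Watanabe, Sato, Nakata, and Kobayashi~\citep{source} proved that the two relaxations agree exactly when $G$ is a forest, and that their bounds can be far apart when $G$ contains a large complete bipartite graph.

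This paper asks how close to the envelopes the semidefinite constraint brings us.
We use the measure of Luedtke, Namazifar, and Linderoth~\citep{luedtke}.
The \emph{gap} of a relaxation at $\bm x$ is the difference between its two estimates of $f(\bm x)$.
Its \emph{gap ratio} is the largest factor, over all $\bm c$ and $\bm x$, by which this gap exceeds the gap between the envelopes.
Every $\bm x$ matters, because the other constraints of a problem may place the solution anywhere in the box.
For RLT, the largest gap ratio in $n$ variables has order $\sqrt n$, and this order is reached at the center of the box~\citep{boland}.
At the center, and at every half-integral point, Grothendieck's inequality keeps SDP-RLT within a constant factor of the envelopes.
One might therefore expect its gap ratio to be bounded.

We show that it is unbounded, and we determine it for every graph.
For disjoint $I,J\subseteq V$, let $e(I,J)$ count the edges between them.
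Let $\kappa(G)$ be the largest integer $k\ge2$ for which some disjoint nonempty sets $I,J$ satisfy
\begin{equation}\label{eq:density}
 e(I,J)\ \ge\ k\,|I|+\frac{k^2}{\ln k}\,|J|,
\end{equation}
and let $\kappa(G)=2$ if there is no such integer.
Our main result, Theorem~\ref{thm:main}, states that the gap ratio of SDP-RLT has order
\[
 \sqrt{\kappa(G)/\ln\kappa(G)}.
\]
For the complete graph this is $(n/\ln n)^{1/4}$.
The worst points put a large set of variables near a bound and a small set at the midpoint.
Up to constants, the semidefinite constraint lowers a gap ratio $\lambda\ge2$ of RLT to a value between $\sqrt\lambda/(\ln\lambda)^{1/4}$ and $\lambda/\sqrt{\ln\lambda}$, and both extremes occur.
Thus it never turns an unbounded ratio into a bounded one.
Our second result, Theorem~\ref{thm:all}, shows that a polynomial loss is unavoidable for every semidefinite relaxation of size $\exp(n^{o(1)})$.
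We do not determine the best exponent for relaxations of polynomial size; our results place it between $1/8$ and $1/4$.

Section~\ref{sec:tools} lists the classical results that we need, and Section~\ref{sec:relax} defines the relaxations and their gaps.
The characterization is proved in Section~\ref{sec:main} and compared with RLT in Section~\ref{sec:compare}.
Section~\ref{sec:all} treats arbitrary semidefinite relaxations, and Section~\ref{sec:conclusion} closes with an open question.

\subsection{Related work}

Luedtke et al.~\citep{luedtke} bounded the gap ratio of RLT by $2$ for nonnegative coefficients and by $O(n)$ in general.
Boland, Dey, Kalinowski, Molinaro, and Rigterink~\citep{boland} found the correct order $\sqrt n$.
Theirs is the result closest to ours, and Theorem~\ref{thm:main} gives its counterpart for SDP-RLT, graph by graph.
Exactness of RLT on forests goes back to Padberg~\citep{padberg}.
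The separating points in~\citep{source} lie over the center of the box, and they compare the two relaxations with each other.

Alon, Makarychev, Makarychev, and Naor~\citep{ammn} introduced the Grothendieck constant of a graph.
It compares one of the two SDP-RLT estimates with the corresponding envelope at the center of the box, and it is $O(\ln n)$.
Recent papers show that it is not governed by the Lov\'asz theta number~\citep{quantitative,envelope}.
Our quantity uses both estimates and all points of the box, and it grows polynomially even on bipartite graphs.
Gaps in optimal value for SDP relaxations of submodular box-constrained problems are studied in~\citep{zhangwang}.

Lower bounds against all semidefinite relaxations of a given size were proved by Lee, Raghavendra, and Steurer~\citep{lrs}, who approximated the factors of a slack matrix by low-degree squares.
Exponential bounds based on the noise operator were obtained recently~\citep{kotharilin,bounded}.
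Section~\ref{sec:all} follows this strategy, and we claim no novelty for the strategy itself.
We prove the approximation lemma in the form that we need, and combine it with a second-moment calculation of the kind used in the low-degree method~\citep{kwb}.

\subsection{Notation}

Graphs are simple and have at least one edge, and $n=|V|$.
The set $\vec E$ contains both ordered pairs $(i,j)$ and $(j,i)$ for each edge $ij$; we call $i$ the tail and $j$ the head of $(i,j)$.
We write $[k]=\{1,\dots,k\}$, $t_+=\max\{t,0\}$, and $\sgn 0=1$, and $\one[\cdot]$ is an indicator.
Random signs are uniform on $\{-1,1\}$, and auxiliary random variables are independent unless stated otherwise.
The cone of real positive semidefinite matrices of order $s$ is $\mathbb S^s_+$, and $\|\cdot\|_F$ is the Frobenius norm.
The letter $C$ denotes a positive absolute constant that may change from line to line, and $a\asymp b$ means $a/C\le b\le Ca$.

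\section{Three classical results}\label{sec:tools}

The first result is Grothendieck's inequality in its dual form, with Krivine's constant rounded up to $2$.

\begin{theorem}[\citep{krivine}]\label{thm:groth}
For unit vectors $\bm u_1,\dots,\bm u_n$, there are jointly distributed random variables $\alpha_i,\beta_j\in[-1,1]$ with $\Ex\,\alpha_i\beta_j=\bm u_i^\top\bm u_j/2$ for all $i,j\in[n]$.
\end{theorem}

The second is Khintchine's inequality.

\begin{theorem}[\citep{szarek}]\label{thm:khin}
For real numbers $a_i$ and random signs $\sigma_i$, we have $\Ex|\sum_ia_i\sigma_i|\ge(\frac12\sum_ia_i^2)^{1/2}$.
\end{theorem}

The third concerns the \emph{arboricity} $a(G)$, the least number of forests that cover $E$.
Let $e(U)$ count the edges inside $U\subseteq V$.

\begin{theorem}[\citep{nashwilliams}]\label{thm:nw}
$a(G)=\max\{\lceil e(U)/(|U|-1)\rceil: U\subseteq V,\ |U|\ge2\}$.
\end{theorem}

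\section{Relaxations for bilinear terms and their gaps}\label{sec:relax}

Let
\[
 \F\coloneqq\{(\bm x,\bm w)\in[0,1]^V\times\mathbb R^E: w_{ij}=x_ix_j\ (ij\in E)\},
 \qquad \Hull\coloneqq\operatorname{conv}\F.
\]
By multilinearity, $\Hull$ is the convex hull of the points of $\F$ with $\bm x\in\{0,1\}^V$.
A \emph{relaxation} is a convex set $\R$ with $\F\subseteq\R\subseteq[0,1]^V\times\mathbb R^E$.
The relaxation $\FR$ is defined by
\begin{equation}\label{eq:mc}
 \max\{0,x_i+x_j-1\}\le w_{ij}\le\min\{x_i,x_j\}\qquad(ij\in E).
\end{equation}
The relaxation $\FS$ consists of the points of $\FR$ for which some $\bm S\succeq\bm O$ satisfies
\begin{equation}\label{eq:completion}
 S_{ii}=x_i(1-x_i)\quad(i\in V),\qquad S_{ij}=w_{ij}-x_ix_j\quad(ij\in E).
\end{equation}
This is the completion form of SDP-RLT given in~\citep{source}, transferred from $[-1,1]^V$ to $[0,1]^V$.

Our lower bound also applies to stronger relaxations.
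For $r\ge2$, consider the signed measures of total mass one on $\{0,1\}^V$ that have a positive semidefinite covariance matrix and a nonnegative marginal on every set of at most $r$ coordinates.
Let $\F_r$ be the set of their moments $x_i=\int z_i$ and $w_{ij}=\int z_iz_j$.
This is the degree-$r$ level of the RLT hierarchy~\citep{sheraliadams} together with the semidefinite constraint, and $\Hull\subseteq\F_r\subseteq\FS$.
It imposes the McCormick inequalities on all pairs, including non-edges, and for $r\ge3$ it imposes all triangle inequalities.

For a relaxation $\R$, coefficients $\bm c\in\mathbb R^E$, and $\bm x\in[0,1]^V$, let
\[
 \gap_\R(\bm c,\bm x)\coloneqq\sup\{\bm c^\top(\bm w-\bm w'):(\bm x,\bm w),(\bm x,\bm w')\in\R\}.
\]
Then $\gap_\Hull(\bm c,\cdot)$ is the concave envelope of $f$ minus its convex envelope, so it is concave and nonnegative.
The gap ratio $\Lambda(\R)\in[1,\infty]$ is the least $\Lambda$ such that
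\[
 \gap_\R(\bm c,\bm x)\le\Lambda\,\gap_\Hull(\bm c,\bm x)\qquad\text{for all $\bm c$ and $\bm x$}.
\]
We abbreviate $\LR(G)\coloneqq\Lambda(\FR)$ and $\LS(G)\coloneqq\Lambda(\FS)$.

\section{Density characterization}\label{sec:main}

This section proves that $\LS(G)\asymp\sqrt{\kappa(G)/\ln\kappa(G)}$.
We first turn a pair of sets satisfying \eqref{eq:density} into an instance with a large ratio.
We then prove three rounding lemmas, which show that no instance is substantially worse.

The instance has $x_i=1/k$ on $I$ and $x_j=1/2$ on $J$.
Its coefficients come from a sign matrix with at most $k$ distinct columns.
This low rank will let us satisfy the semidefinite constraint.
The first lemma shows that such a matrix can still have a small gap between the envelopes.

\begin{lemma}\label{lem:signs}
Suppose that \eqref{eq:density} holds, and let $\theta\coloneqq\sqrt{k/\ln k}$.
There are a set $I'\subseteq I$ with $e(I',J)>0$, a map $\chi:J\to[k]$, and signs $\sigma_{it}$ for $i\in I'$ and $t\in[k]$ with the following property.
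Let $c_{ij}=\sigma_{i\chi(j)}$ on the edges with $i\in I'$ and $j\in J$, let $x_i=1/k$ on $I'$ and $x_j=1/2$ on $J$, and let all other entries of $\bm c$ and $\bm x$ be zero.
Then
\[
 \gap_\Hull(\bm c,\bm x)\le\frac{7\,e(I',J)}{k\theta}.
\]
\end{lemma}

\begin{proof}
Let $d_i$ be the number of neighbors of $i\in I$ in $J$, and write $d(A)=\sum_{i\in A}d_i$.
By \eqref{eq:density}, the vertices with $d_i\ge k$ carry at least $k\theta^2|J|$ edges.
Choose $\chi$ uniformly at random, and let $n_{it}$ count the neighbors $j\in J$ of $i$ with $\chi(j)=t$.
If $d_i\ge k$, then $\Ex\sum_tn_{it}^2\le d_i+d_i^2/k\le2d_i^2/k$, so
\begin{equation}\label{eq:hash}
 \sum_tn_{it}^2\le4d_i^2/k
\end{equation}
holds with probability at least $1/2$.
We can therefore fix $\chi$ so that the set $I'$ of vertices with $d_i\ge k$ and \eqref{eq:hash} satisfies
\begin{equation}\label{eq:manyedges}
 d(I')\ge k\theta^2|J|/2.
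\end{equation}
Number these vertices $1,\dots,m$ so that $d_1\ge\dots\ge d_m$, and put $d_{m+1}=0$.

We choose the signs one row at a time.
Let $\bm c_i\in\{0,\pm1\}^J$ be the row of coefficients at $i$, with zeros at non-neighbors, and let $\bm c_A=\sum_{i\in A}\bm c_i$.
The function $\Psi(\bm v)=\sum_{j\in J}(v_j^2+\theta^2)^{1/2}$ has gradient in $[-1,1]^J$ and Hessian at most $\bm I/\theta$.
For $A\subseteq[m]$, define
\[
 \zeta_i(A)\coloneqq\nabla\Psi(\bm c_{A\cap[i-1]})^\top\bm c_i/d_i,
 \qquad T(A)\coloneqq\sum_{i\in A}\zeta_i(A).
\]
Taylor's formula, applied as the rows of $A$ are added in order, gives
\begin{equation}\label{eq:taylor}
 \|\bm c_A\|_1\le\Psi(\bm c_A)\le\theta|J|+\frac{d(A)}{2\theta}+\sum_{i\in A}d_i\zeta_i(A).
\end{equation}
Let $\gamma=\sqrt{k\ln k}=\theta\ln k$ and $Z_i=\sum_{A\subseteq[i]}k^{-3|A|}\eu^{\gamma T(A)}$, so that $Z_0=1$.
Suppose that the first $i-1$ rows are fixed, and take $\sigma_{i1},\dots,\sigma_{ik}$ at random.
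By \eqref{eq:hash}, $\zeta_i(A)$ is a linear combination of these signs whose squared coefficients sum to at most $4/k$.
Hence $\Ex\,\eu^{\gamma\zeta_i(A)}\le\eu^{2\gamma^2/k}=k^2$ and $\Ex Z_i\le(1+1/k)Z_{i-1}$.
We may thus fix the rows so that $Z_i\le\eu^{i/k}$ for every $i$.
Each term of $Z_i$ obeys the same bound, which means that
\[
 \gamma\,T(A\cap[i])\le3\,|A\cap[i]|\ln k+i/k\qquad(A\subseteq[m],\ i\in[m]).
\]
Multiplying by $d_i-d_{i+1}\ge0$ and summing over $i$ gives
$\gamma\sum_{i\in A}d_i\zeta_i(A)\le3d(A)\ln k+d(I')/k$.

Now let $\bm z\in\{0,1\}^V$ be any random vector with mean $\bm x$, and let $A=\{i\in I':z_i=1\}$.
Since $\Ex\,d(A)=d(I')/k$, the last inequality, \eqref{eq:taylor}, and \eqref{eq:manyedges} yield
\[
 \Ex\|\bm c_A\|_1\le\frac{d(I')}{k\theta}\Bigl(2+\frac12+3+\frac1{\ln k}\Bigr)\le\frac{7d(I')}{k\theta}.
\]
Up to a linear function of $\bm z$, the value $f(\bm z)$ equals $\frac12\sum_{j\in J}(2z_j-1)(\bm c_A)_j$.
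So $\Ex f(\bm z)$ lies within $\frac12\Ex\|\bm c_A\|_1$ of a number that depends only on $\bm c$ and $\bm x$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:feasible}
The instance of Lemma~\ref{lem:signs} satisfies $\gap_{\F_r}(\bm c,\bm x)\ge e(I',J)/(2r^2k)$ for every $r\ge2$.
\end{lemma}

\begin{proof}
All coordinates outside $I'\cup J$ are set to zero.
Let $\bm\Sigma=(\sigma_{it})$, and let $\bm\Xi\in\{0,1\}^{J\times[k]}$ have entries $\one[\chi(j)=t]$.

We first define a probability measure $\mu_0$.
With probability $2/k$, take a uniform $t\in[k]$ and a random sign $\varepsilon$, and put $z_i=(1+\varepsilon\sigma_{it})/2$ for $i\in I'$.
Otherwise put $z_i=0$ for all $i\in I'$.
Independently, put $z_j=(1+\varepsilon_{\chi(j)})/2$ for $j\in J$, using random signs $\varepsilon_1,\dots,\varepsilon_k$.
This measure has mean $\bm x$ and a block diagonal covariance matrix.
The block on $J$ is $\bm\Xi\bm\Xi^\top/4$.
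By the law of total covariance, the block on $I'$ is at least $\bm\Sigma\bm\Sigma^\top/(2k^2)$.

Next, let $\mu_\pm$ be the signed measures with densities
\[
 1\pm\frac2{r^2}\sum_{i\in I'}\sum_{j\in J}\sigma_{i\chi(j)}\Bigl(z_i-\frac1k\Bigr)(2z_j-1)
\]
with respect to the product measure with mean $\bm x$.
A marginal on at most $r$ coordinates retains at most $r^2/4$ terms of the sum, so it is nonnegative.
Both measures have mass one and mean $\bm x$.
Their covariance matrices have a nonnegative diagonal, and the only other nonzero entries are in the block $\pm\delta\bm\Sigma\bm\Xi^\top$ and its transpose, where
\[
 \delta=\frac{1-1/k}{r^2k}\in\Bigl[\frac1{2r^2k},\frac1{4k}\Bigr].
\]
The covariance matrix of $(\mu_0+\mu_\pm)/2$ is therefore at least
\[
 \frac12\begin{pmatrix}\bm\Sigma\bm\Sigma^\top/(2k^2)&\pm\delta\bm\Sigma\bm\Xi^\top\\ \pm\delta\bm\Xi\bm\Sigma^\top&\bm\Xi\bm\Xi^\top/4\end{pmatrix},
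\]
which is positive semidefinite because $\delta^2\le1/(8k^2)$.
The two measures $(\mu_0+\mu_\pm)/2$ thus give points of $\F_r$ over $\bm x$.
Their values of $\bm c^\top\bm w$ differ by $\delta\,e(I',J)$.
\end{proof}

We turn to the upper bound, and fix arbitrary $\bm c$ and $\bm x$.
Replacing $x_i$ by $1-x_i$ and negating the coefficients at $i$ preserves the gaps of $\Hull$, $\FR$, and $\FS$.
So does deleting a vertex with $x_i=0$.
We may therefore assume that $0<x_i\le1/2$ for all $i$.
Let $p_i=2^{-\ell_i}$ be the power of two with $x_i\le p_i<2x_i$.
By \eqref{eq:mc}, every $(\bm x,\bm w)\in\FR$ satisfies
\begin{equation}\label{eq:entry}
 |w_{ij}-x_ix_j|\le\min\{p_i,p_j\}\qquad(ij\in E).
\end{equation}
Call a pair of jointly distributed random vectors $\bm\xi,\bm\eta\in[-1,1]^V$ \emph{admissible} if $\Ex|\xi_i|\le p_i$ and $\Ex|\eta_i|\le p_i$ for all $i$.
Its \emph{value} is $\sum_{(i,j)\in\vec E}c_{ij}\Ex\,\xi_i\eta_j$.
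Let $N$ be the supremum of the values of admissible pairs.
Since $\bm\xi$ may be negated, $N$ also bounds their absolute values.

\begin{lemma}\label{lem:decouple}
$N\le16\gap_\Hull(\bm c,\bm x)$.
\end{lemma}

\begin{proof}
Take an admissible pair with value $v$.
Averaging over all partitions $V=I\cup J$ shows that, for one of them, the pairs in $I\times J$ contribute at least $v/4$.
For $a,b\in\{+,-\}$, let $\bm z^{ab}\in[0,1]^V$ have entries $(a\xi_i)_+$ on $I$ and $(b\eta_j)_+$ on $J$.
The terms inside $I$ and inside $J$ cancel in
\[
 f(\bm z^{++})+f(\bm z^{--})-f(\bm z^{+-})-f(\bm z^{-+})=\sum_{(i,j)\in\vec E\cap(I\times J)}c_{ij}\xi_i\eta_j.
\]
A uniform choice between $\bm z^{++}$ and $\bm z^{--}$ has the same mean $\bm y$ as a uniform choice between $\bm z^{+-}$ and $\bm z^{-+}$.
Hence $\gap_\Hull(\bm c,\bm y)\ge v/8$.
Since $0\le y_i\le p_i/2\le x_i\le1/2$, the point $2\bm x-\bm y$ lies in the box.
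Concavity and nonnegativity now give $\gap_\Hull(\bm c,\bm x)\ge\frac12\gap_\Hull(\bm c,\bm y)\ge v/16$.
\end{proof}

The next lemma will handle the edges whose two ends have very different values of $p$.
It uses only the sparsity of the graph.
From now on, $U$ denotes a uniform random variable on $[0,1]$.

\begin{lemma}\label{lem:far}
Let $D\subseteq\vec E$ and $k=2^L$, where $L\ge0$ is an integer, and let $a,b>0$.
\begin{enumerate}
\item[(a)] If every vertex is the head of at most $b$ pairs of $D$, then
\[
 \sum_{(i,j)\in D}|c_{ij}|\min\{p_i,p_j/k\}\le\sqrt{2+2b/k}\;N.
\]
\item[(b)] If $L\ge1$, every $(i,j)\in D$ has $p_j\ge kp_i$, and every vertex is the tail of at most $a$ pairs of $D$, then
\[
 \sum_{(i,j)\in D}|c_{ij}|\,p_i\le\sqrt{4+2a/L}\;N.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_i$, $i\in V$, be random signs.

(a) Let $\delta_i\in\{0,1\}$ be independent with mean $1/k$.
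The pair
\[
 \xi_i=\sigma_i\delta_i\one[U\le kp_i],\qquad
 \eta_j=\one[U\le p_j]\,\sgn\Bigl(\sum_{i:ij\in E}c_{ij}\xi_i\Bigr)
\]
is admissible.
Fix $j$ and condition on $U=u\le p_j$.
Let $A=\{i:(i,j)\in D,\ u\le kp_i\}$.
By Theorem~\ref{thm:khin}, the Cauchy--Schwarz inequality, and Jensen's inequality, the pairs with head $j$ contribute at least
\[
 \Ex\Bigl(\frac12\sum_{i\in A}c_{ij}^2\delta_i\Bigr)^{1/2}
 \ge\sum_{i\in A}\Ex\frac{|c_{ij}|\delta_i}{\bigl(2+2\sum_{h\in A\setminus\{i\}}\delta_h\bigr)^{1/2}}
 \ge\frac{\sum_{i\in A}|c_{ij}|}{k\sqrt{2+2b/k}}.
\]
Integrating over $u\in[0,p_j]$ and summing over $j$ proves (a).

(b) Let $g$ be the least odd integer with $g\ge a/L$, so that $g\le a/L+2$.
For each $i$, take the signs $\sgn(c_{ij})\sigma_j$ with $(i,j)\in D$, add fresh random signs until there are $Lg$ of them, and divide them into $L$ groups of size $g$.
Let $\varphi_i$ indicate that every group has a positive sum.
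Then $\Ex\varphi_i=1/k$, so the pair
\[
 \xi_i=\varphi_i\one[U\le kp_i],\qquad \eta_j=\sigma_j\one[U\le p_j]
\]
is admissible.
If $(i,j)\notin D$, then $\sigma_j$ is independent of $(\varphi_i,U)$, and $\Ex\,\xi_i\eta_j=0$.
Given that a sum $X$ of $g$ random signs is positive, each of them has mean $\Ex|X|/g\ge1/\sqrt{2g}$.
Hence $c_{ij}\Ex\,\xi_i\eta_j\ge|c_{ij}|p_i/\sqrt{2g}$ for $(i,j)\in D$, which proves (b).
\end{proof}

The semidefinite constraint handles the remaining edges.
The second estimate below uses it together with the McCormick inequalities, and this combination saves a factor $\sqrt l$.

\begin{lemma}\label{lem:near}
Let $(\bm x,\bm w)\in\FS$, with $\bm S$ as in \eqref{eq:completion}.
For an integer $l\ge0$, put
\[
 E_l=\{(i,j)\in\vec E:p_j=2^lp_i\},\qquad
 v_l=\sum_{(i,j)\in E_l}c_{ij}S_{ij},\qquad
 M_l=\sum_{(i,j)\in E_l}|c_{ij}|\,p_i.
\]
Then $|v_l|\le2\cdot2^{l/2}N$.
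If $l\ge2$, then also $|v_l|\le C\sqrt{2^l/l}\,N+C\,l\,2^{-l}M_l$.
\end{lemma}

\begin{proof}
The matrix $(S_{ij}/\sqrt{p_ip_j})$ is positive semidefinite with diagonal at most one.
Raising its diagonal gives unit vectors $\bm u_i$ with $t_{ij}\coloneqq\bm u_i^\top\bm u_j=S_{ij}/\sqrt{p_ip_j}$ for $i\ne j$.
On $E_l$ we have $S_{ij}=2^{l/2}p_it_{ij}$, and $|t_{ij}|\le2^{-l/2}$ by \eqref{eq:entry}.

Let $\alpha_i,\beta_j\in[-1,1]$ be any jointly distributed random variables with $\Ex|\alpha_i|\le2^{-l}$.
With random signs $\varepsilon_1,\varepsilon_2,\dots$, the pair
\[
 \xi_i=\varepsilon_{\ell_i}\alpha_i\one[U\le2^lp_i],\qquad
 \eta_j=\varepsilon_{\ell_j+l}\,\beta_j\one[U\le p_j]
\]
is admissible, and the signs remove all pairs outside $E_l$.
Therefore
\begin{equation}\label{eq:transfer}
 \Bigl|\sum_{(i,j)\in E_l}c_{ij}\,2^lp_i\,\Ex\,\alpha_i\beta_j\Bigr|\le N.
\end{equation}
The first estimate follows by taking the variables of Theorem~\ref{thm:groth} and multiplying each $\alpha_i$ by $2^{-l}$.

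For the second estimate, let $h$ be the number that a standard normal variable exceeds with probability $2^{-l}$.
The usual tail bounds give $h\asymp\sqrt l$ for $l\ge2$, and $\eu^{-h^2/2}\ge\sqrt{2\pi}\,h2^{-l}$.
For a standard Gaussian vector $\bm g$, take $\alpha_i=\one[\bm g^\top\bm u_i\ge h]$ and $\beta_j=\sgn(\bm g^\top\bm u_j)$.
Then $\Ex\,\alpha_i\beta_j=\Phi(t_{ij})$ for a function $\Phi$ with $\Phi(0)=0$.
The derivative of a bivariate normal quadrant probability with respect to the correlation is the density at the corner~\citep{plackett}, so
\[
 \Phi'(t)=\frac1{\pi\sqrt{1-t^2}}\exp\Bigl(-\frac{h^2}{2(1-t^2)}\Bigr).
\]
In particular, $\Phi'(0)\ge\sqrt l\,2^{-l}/C$, and $1-h^2t^2\le\Phi'(t)/\Phi'(0)\le1+t^2$ for $|t|\le1/2$.
It follows that $|t-\Phi(t)/\Phi'(0)|\le Cl|t|^3$ in this range, and hence
\[
 \Bigl|S_{ij}-2^{l/2}p_i\frac{\Phi(t_{ij})}{\Phi'(0)}\Bigr|\le C\,l\,2^{-l}p_i\qquad((i,j)\in E_l).
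\]
Together with \eqref{eq:transfer}, this gives $|v_l|\le2^{-l/2}N/\Phi'(0)+Cl2^{-l}M_l$, as required.
\end{proof}

We can now prove the characterization.

\begin{theorem}[Density characterization]\label{thm:main}
For every graph $G$ and every $r\ge2$, with $\kappa=\kappa(G)$,
\[
 \frac1{14r^2}\sqrt{\frac{\kappa}{\ln\kappa}}\ \le\ \Lambda(\F_r)\ \le\ \LS(G)\ \le\ C\sqrt{\frac{\kappa}{\ln\kappa}}.
\]
\end{theorem}

\begin{proof}
If no $k\ge2$ satisfies \eqref{eq:density}, the first inequality holds because $\Lambda(\F_r)\ge1$.
Otherwise it follows from Lemmas~\ref{lem:signs} and~\ref{lem:feasible}.
The second inequality holds because $\F_r\subseteq\FS$.

For the third, let $L\ge3$ be the least integer with $k\coloneqq2^L>\kappa$, so that $k\le4\kappa$.
Put $b=k^2/\ln k$.
Fix $\bm c$ and $\bm x$, normalized as above.
By the definition of $\kappa$, all disjoint sets satisfy $e(I,J)\le k|I|+b|J|$.
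For arbitrary $I,J\subseteq V$, color the vertices red or blue at random, and apply this inequality to the red part of $I$ and the blue part of $J$.
Taking expectations gives
\[
 |\vec E\cap(I\times J)|\le2k|I|+2b|J|.
\]
So, when $I$ and $J$ are nonempty, some vertex of $I$ has at most $4k$ neighbors in $J$, or some vertex of $J$ has at most $4b$ neighbors in $I$.
Start from $I=J=V$ and repeatedly remove such a vertex from its set, together with its remaining pairs.
This partitions $\vec E$ into $D_1$ and $D_2$, where every vertex is the tail of at most $4k$ pairs of $D_1$ and the head of at most $4b$ pairs of $D_2$.

Let $(\bm x,\bm w)\in\FS$.
In the notation of Lemma~\ref{lem:near},
\[
 \bm c^\top\bm w-f(\bm x)=\tfrac12v_0+\sum_{l\ge1}v_l.
\]
Apply Lemma~\ref{lem:far}(a), with $1$ in place of $k$, to $D_2$ and to the reversal of $D_1$.
This gives the crude bound $\sum_{l\ge0}M_l\le(\sqrt{2+8b}+\sqrt{2+8k})N\le CkN$.
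The two estimates of Lemma~\ref{lem:near} now yield
\[
 \sum_{l<3L/4}|v_l|\le Ck^{3/8}N,\qquad
 \sum_{3L/4\le l<L}|v_l|\le C\bigl(\sqrt{k/L}+Lk^{1/4}\bigr)N.
\]
For $l\ge L$, we use $|v_l|\le M_l$, which follows from \eqref{eq:entry}.
Among the pairs with $p_j\ge kp_i$, apply Lemma~\ref{lem:far}(b) to those in $D_1$ and Lemma~\ref{lem:far}(a) to those in $D_2$.
We obtain
\[
 \sum_{l\ge L}|v_l|\le\bigl(\sqrt{4+8k/L}+\sqrt{2+8k/\ln k}\bigr)N.
\]
Each of the three sums is at most $C\sqrt{k/\ln k}\,N$.
By Lemma~\ref{lem:decouple},
\[
 |\bm c^\top\bm w-f(\bm x)|\le C\sqrt{\kappa/\ln\kappa}\,\gap_\Hull(\bm c,\bm x)
\]
for all $(\bm x,\bm w)\in\FS$, which proves the third inequality.
\end{proof}

\begin{remark}
At a point $\bm x\in\{0,\frac12,1\}^V$, only $v_0$ occurs, and Lemmas~\ref{lem:decouple} and~\ref{lem:near} bound the ratio of the two gaps by $32$ for every graph.
The analyses of RLT in~\citep{luedtke,boland} reduce to such points.
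Theorem~\ref{thm:main} shows that no such reduction is possible for SDP-RLT.
\end{remark}

\section{Quantifying the gain over RLT}\label{sec:compare}

We now evaluate $\kappa$ and compare the two gap ratios.
The estimate for RLT in part~(a) below is a routine extension of~\citep{boland} to general graphs.

\begin{corollary}\label{cor:compare}
Let $a=a(G)\ge2$.
\begin{enumerate}
\item[(a)] $\LR(G)\asymp\sqrt a$, and
\[
 C^{-1}(a/\ln a)^{1/4}\le\LS(G)\le C(a/\ln a)^{1/2}.
\]
In particular, on any class of graphs, $\LS$ is bounded if and only if $\LR$ is bounded, if and only if the arboricity is bounded.
\item[(b)] Every $d$-regular graph with $d\ge2$ has $\LS(G)\asymp(d/\ln d)^{1/4}$.
The maximum of $\LS$ over graphs with $n$ vertices has order $(n/\ln n)^{1/4}$, as does $\LS(K_n)$.
\item[(c)] For $d\ge4$, we have $\LR(K_{d^2,d})\asymp\sqrt d$ and $\LS(K_{d^2,d})\asymp\sqrt{d/\ln d}$.
\end{enumerate}
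\end{corollary}

\begin{proof}
(a) Orient each of $a$ covering forests away from its roots, so that every vertex is the head of at most $a$ edges.
For $\bm x$ normalized as in Section~\ref{sec:main}, the RLT gap is $\sum_{ij\in E}|c_{ij}|\min\{x_i,x_j\}$.
Lemma~\ref{lem:far}(a) with $k=1$ and Lemma~\ref{lem:decouple} give $\LR(G)\le16\sqrt{2+2a}$.

By Theorem~\ref{thm:nw}, some set $W$ with $|W|\ge2$ has $e(W)>(a-1)(|W|-1)\ge a|W|/4$.
Hoeffding's inequality and a union bound provide signs $c_{ij}$ on its edges with $|\sum c_{ij}s_is_j|\le2\sqrt{e(W)|W|}$ for all $\bm s\in\{-1,1\}^W$.
Let $\bm x$ equal $1/2$ on $W$ and zero elsewhere.
The RLT gap is $e(W)/2$, and $\gap_\Hull(\bm c,\bm x)\le\sqrt{e(W)|W|}$.
Thus $\LR(G)\ge\sqrt a/4$.

Condition \eqref{eq:density} implies $e(I,J)\ge k(|I|+|J|)$, so $\kappa(G)\le a$.
Conversely, suppose that $k\ge2$ and $8k^2/\ln k\le a$.
Put each vertex of $W$ in $J$ with probability $q=(\ln k)/k\le1/2$, and in $I$ otherwise.
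The left side of \eqref{eq:density} has expectation $2q(1-q)e(W)\ge2k|W|$, and the right side has expectation less than $2k|W|$.
So \eqref{eq:density} holds strictly for some outcome, in which $I$ and $J$ must be nonempty.
Hence $\kappa(G)\ge\sqrt{a\ln a}/C$, and Theorem~\ref{thm:main} gives both bounds on $\LS(G)$.

(b) If all degrees are at most $d$, then \eqref{eq:density} implies $k^2/\ln k\le d$.
This gives the upper bounds.
A $d$-regular graph has arboricity greater than $d/2$, so (a) gives the lower bounds.

(c) The arboricity is at most $d$, and the two sides of the graph satisfy \eqref{eq:density} with $k=\lfloor d/2\rfloor$.
Thus both $a$ and $\kappa$ have order $d$.
\end{proof}

\section{Arbitrary semidefinite relaxations}\label{sec:all}

Theorem~\ref{thm:main} leaves open whether some other semidefinite relaxation has a bounded gap ratio.
A relaxation has \emph{size} $s$ if it is an affine image of the intersection of $\mathbb S^s_+$ with an affine subspace.
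This section shows that every relaxation of moderate size has a polynomially large ratio.

We need a matrix inequality.
Its proof uses the following facts from~\citep{bhatia}.
For $0\le\alpha\le1$, the function $t^\alpha$ is operator increasing and $t^{-\alpha}$ is operator decreasing.
For $0<\alpha\le1$ and $\bm X,\bm H\succeq\bm O$, Ando's inequality states that $\|(\bm X+\bm H)^\alpha-\bm X^\alpha\|\le\|\bm H^\alpha\|$ in every unitarily invariant norm.
The Hoffman--Wielandt inequality states that the Frobenius distance between two symmetric matrices is at least the Euclidean distance between their ordered spectra.

\begin{lemma}\label{lem:twopoint}
Let $1<q\le2$ and $\rho=\sqrt{q-1}/500$.
Let $\bm X_t=\bm X+t\bm\Delta$ be symmetric with $\bm X_1,\bm X_{-1}\succeq\bm O$, and let $\bm B=\frac12(\bm X_\rho^{1/2}-\bm X_{-\rho}^{1/2})$.
Then
\[
 \tr(\bm X+35\bm B^2)^q\le\tfrac12\bigl(\tr\bm X_1^q+\tr\bm X_{-1}^q\bigr).
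\]
\end{lemma}

\begin{proof}
Since $-\bm X\preceq\bm\Delta\preceq\bm X$, we may restrict to the range of $\bm X$ and assume $\bm X\succ\bm O$.
For $\bm Y\succ\bm O$ with eigenvalues $y_a$, let
\[
 \mathcal D(\bm Y)=\sum_{a,b}(y_a+y_b)^{q-2}\Delta_{ab}^2,
\]
where the entries are taken in an eigenbasis of $\bm Y$.
This is the quadratic form of $(\bm Y\otimes\bm I+\bm I\otimes\bm Y)^{q-2}$ at $\bm\Delta$.
Hence $\bm Y\preceq2\bm Y'$ implies $\mathcal D(\bm Y)\ge\mathcal D(\bm Y')/2$.

For $|t|<1$, let $y_a$ be the eigenvalues of $\bm X_t$ and work in its eigenbasis.
Reading the quotient below as a derivative when $y_a=y_b$, we have
\[
 \frac{d^2}{dt^2}\tr\bm X_t^q=q\sum_{a,b}\frac{y_a^{q-1}-y_b^{q-1}}{y_a-y_b}\Delta_{ab}^2
 \ge(q-1)\mathcal D(\bm X_t)\ge\frac{q-1}2\mathcal D(\bm X).
\]
Therefore
\begin{equation}\label{eq:convexgain}
 \tfrac12\bigl(\tr\bm X_1^q+\tr\bm X_{-1}^q\bigr)-\tr\bm X^q\ge\tfrac14(q-1)\mathcal D(\bm X).
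\end{equation}

Let $T=\tr(\bm X^{q-1}\bm B^2)=\|\bm X^{(q-1)/2}\bm B\|_F^2$.
In the same basis, $\bm Z_t=\frac d{dt}\bm X_t^{1/2}$ has entries $\Delta_{ab}/(\sqrt{y_a}+\sqrt{y_b})$.
For $|t|\le\rho$ we have $\bm X\preceq2\bm X_t$, so
\[
 \tr(\bm X^{q-1}\bm Z_t^2)\le2\tr(\bm X_t^{q-1}\bm Z_t^2)\le2\mathcal D(\bm X_t)\le4\mathcal D(\bm X).
\]
Since $\bm B=\frac12\int_{-\rho}^\rho\bm Z_t\,dt$, the triangle inequality gives $T\le4\rho^2\mathcal D(\bm X)$.

We next bound $\tr|\bm B|^{2q}$.
Work in an eigenbasis of $\bm X$, with eigenvalues $x_a$, and let $\beta_a$ be the eigenvalues of $\bm B$.
For $u>0$, let $\bm\Pi$ project onto the eigenvectors with $x_a\le u^2$.
Since $\pm\bm B\preceq\frac12(2\bm X)^{1/2}\preceq\bm X^{1/2}$, the spectrum of $\bm\Pi\bm B\bm\Pi$ lies in $[-u,u]$.
The Hoffman--Wielandt inequality gives
\[
 \sum_a(|\beta_a|-u)_+^2\le\sum_{a,b}\one\bigl[\max\{x_a,x_b\}>u^2\bigr]B_{ab}^2.
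\]
Integrating against $(2q-2)u^{2q-3}\,du$ over $u>0$ yields
\[
 \frac{\tr|\bm B|^{2q}}{q(2q-1)}\le\sum_{a,b}\max\{x_a,x_b\}^{q-1}B_{ab}^2\le2T.
\]
Thus $\tr|\bm B|^{2q}\le12T$.

Finally, let $\bm H=35\bm B^2$.
The inequalities of H\"older and Ando give
\[
 \tr(\bm X+\bm H)^q-\tr\bm X^q=q\int_0^1\tr\bigl((\bm X+t\bm H)^{q-1}\bm H\bigr)\,dt
 \le q\tr(\bm X^{q-1}\bm H)+\tr\bm H^q.
\]
The right side is at most $(70+12\cdot35^2)T\le59080\rho^2\mathcal D(\bm X)\le\frac14(q-1)\mathcal D(\bm X)$.
Comparison with \eqref{eq:convexgain} finishes the proof.
\end{proof}

A function on $\{-1,1\}^M$ has a Fourier expansion $\varphi(\bm c)=\sum_{S\subseteq[M]}\hat\varphi(S)\bm c^S$, where $\bm c^S=\prod_{e\in S}c_e$.
The noise operator $T_\rho$ multiplies $\hat\varphi(S)$ by $\rho^{|S|}$, and acts entrywise on matrices.
The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to the uniform measure, with the Frobenius norm for matrix values.

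\begin{lemma}\label{lem:approx}
Let $M\ge3$ and $\rho=1/(500\sqrt{\ln M})$.
Let $\bm Q:\{-1,1\}^M\to\mathbb S^s_+$ satisfy $\tr\bm Q(\bm c)\le1$ for all $\bm c$.
For every integer $D\ge0$, there is a polynomial $\bm P:\{-1,1\}^M\to\mathbb S^s_+$ of degree at most $2D$ with $\|T_\rho\bm Q-\bm P\|_2\le4s2^{-D}$.
\end{lemma}

\begin{proof}
Fix $q=1+1/\ln M$.
We claim that, for every function $\bm Q$ from a cube of any dimension to $\mathbb S^s_+$, there is a matrix $\bm W\succeq\bm O$ with $s\times s$ blocks $\bm W_{SS'}$ such that
\[
 T_\rho\bm Q(\bm c)=\sum_{S,S'}6^{-|S|-|S'|}\bm c^S\bm c^{S'}\bm W_{SS'},
 \qquad\tr\bm W^q\le\Ex\tr\bm Q^q.
\]
In dimension zero, take $\bm W=\bm Q$.
For the induction step, let $\bm X_1$ and $\bm X_{-1}$ be the matrices obtained for the two restrictions of $\bm Q$ in the last variable $c$.
Use the notation of Lemma~\ref{lem:twopoint}, let $\bm A=\frac12(\bm X_\rho^{1/2}+\bm X_{-\rho}^{1/2})$, and put
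\[
 \bm W=\begin{pmatrix}\bm A\\6\bm B\end{pmatrix}\begin{pmatrix}\bm A&6\bm B\end{pmatrix},
\]
where the second block corresponds to the sets containing the last index.
The required identity follows from $(\bm A+c\bm B)^2=\bm X_{\rho c}$.
The nonzero eigenvalues of $\bm W$ are those of $\bm A^2+36\bm B^2=\bm X+35\bm B^2$, so Lemma~\ref{lem:twopoint} gives the trace bound.
This proves the claim.

For the given $\bm Q$, we have $\tr\bm W^q\le1$.
Write $\bm W_{SS'}=\bm U_S\bm U_{S'}^\top$ and $\bm\Psi_j(\bm c)=6^{-j}\sum_{|S|=j}\bm c^S\bm U_S$.
Then $T_\rho\bm Q=\bm\Psi\bm\Psi^\top$ with $\bm\Psi=\sum_j\bm\Psi_j$.
The blocks with $|S|=j$ occupy at most $sM^j$ rows, so H\"older's inequality gives
\[
 \|\bm\Psi_j\|_2^2\le36^{-j}(sM^j)^{1-1/q}\le s(\eu/36)^j\le s\,12^{-j}.
\]
Bonami's inequality $\|\varphi\|_4\le3^{j/2}\|\varphi\|_2$ for polynomials of degree $j$~\citep{odonnell} extends to the Frobenius norm by the triangle inequality.
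Hence $\|\bm\Psi_j\|_4\le\sqrt s\,2^{-j}$.
Take $\bm P=\bm\Psi'\bm\Psi'^\top$ with $\bm\Psi'=\sum_{j\le D}\bm\Psi_j$.
The error is at most $(\|\bm\Psi\|_4+\|\bm\Psi'\|_4)\|\bm\Psi-\bm\Psi'\|_4\le4s2^{-D}$.
\end{proof}

\begin{theorem}\label{thm:all}
Suppose that $G$ contains $K_{m^2,m}$, where $m\ge2$.
Every relaxation $\R$ of size $s$ satisfies
\[
 \Lambda(\R)\ge\frac{m^{1/4}}{C\,(\ln m)\,(\ln(sm))^{3/4}}.
\]
In particular, for $G=K_n$, every relaxation of size $\exp(n^{o(1)})$ has gap ratio at least $n^{1/8-o(1)}$.
\end{theorem}

\begin{proof}
Write $\Lambda=\Lambda(\R)\ge1$.
We may assume that $m$ is large and that $\Lambda\le m$.
Let $I$ and $J$ be the sides of the subgraph, with $|I|=m^2$ and $|J|=m$.
We use coefficients $\bm c\in\{-1,1\}^{I\times J}$, extended by zero, and vectors $\bm z\in\{0,1\}^V$ supported on $I\cup J$.
Put
\[
 y_{ij}(\bm z)=z_i(2z_j-1),\qquad \lambda=\sqrt{12m\ln m},\qquad h(\bm x)=\lambda\Bigl(m+\sum_{i\in I}x_i\Bigr).
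\]

We first find many inequalities that are valid for $\R$.
Call $\bm c$ \emph{good} if $|\bm c^\top\bm y(\bm z)|\le h(\bm z)$ for all $\bm z$.
There are at most $m^{2(a+m)}$ vectors $\bm z$ with $a\ge1$ ones in $I$.
For a uniform $\bm c$, each violates the inequality with probability at most $2m^{-6(a+m)}$, by Hoeffding's inequality.
So $\bm c$ is good with probability at least $1-m^{-4m}$.
For a good $\bm c$, the linear function $\sum_{I\times J}c_{ij}(2w_{ij}-x_i)$ has absolute value at most $h(\bm x)$ on $\Hull$.
Thus $\gap_\Hull(\bm c,\bm x)\le h(\bm x)$, and this function is at most $(1+2\Lambda)h(\bm x)\le3\Lambda h(\bm x)$ on $\R$.
The slack of the last inequality at the point of $\F$ over $\bm z$ is
\[
 \Gamma(\bm z,\bm c)=3\Lambda h(\bm z)-\bm c^\top\bm y(\bm z).
\]
For large $m$, we have $3\Lambda h(\bm z)+m^3\le m^4$, so $|\Gamma|\le m^4$.

We next factor the slack, as in~\citep{gpt}.
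Restrict the description of $\R$ to the smallest face of $\mathbb S^s_+$ that contains its feasible set, so that Slater's condition holds.
By duality, every affine function that is nonnegative on the feasible set agrees there with $\bm X\mapsto\tr(\bm Q\bm X)+\mu$ for some $\bm Q\succeq\bm O$ and $\mu\ge0$.
Hence there are positive semidefinite matrices of order $s'\le s+1$ with
\begin{equation}\label{eq:factor}
 \Gamma(\bm z,\bm c)\,\one[\bm c\text{ is good}]=\tr\bigl(\bm F(\bm z)\bm Q(\bm c)\bigr),
\end{equation}
where $\bm Q(\bm c)=\bm O$ if $\bm c$ is not good.
We rescale the factors in the spirit of~\citep{bdp}.
Restrict to the span of the ranges of the $\bm Q(\bm c)$, and apply a congruence so that $\bm I/s'$ maximizes the determinant on their convex hull.
First-order optimality gives $\tr\bm Q(\bm c)\le1$, and averaging \eqref{eq:factor} gives $\tr\bm F(\bm z)\le s'm^4$.
Let $\rho$ and $\bm P$ be given by Lemma~\ref{lem:approx} with $M=m^3$ and $D=\lceil\log_2(8(s+1)^3m^4)\rceil$.

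We now define a linear test.
Let $\bm z$ have independent entries, with mean $1/m$ on $I$ and $1/2$ on $J$.
Put $\beta=\frac12(2D)^{-3/4}m^{-1/4}$.
For a function $H(\bm z,\bm c)$ with Fourier coefficients $\hat H(\bm z,S)$ in $\bm c$, let
\[
 \mathcal L(H)=\Ex_{\bm z}\sum_{|S|\le2D}\beta^{|S|}\,\bm y(\bm z)^S\,\hat H(\bm z,S).
\]
If $H\ge0$ has degree at most $2D$ in $\bm c$, then $\mathcal L(H)\ge0$.
Indeed, the inner sum is then the expectation of $H(\bm z,\cdot)$ under the product measure with mean $\beta\bm y(\bm z)$.
We claim that products satisfy
\begin{equation}\label{eq:product}
 \bigl|\mathcal L\bigl(\psi(\bm z)\varphi(\bm c)\bigr)\bigr|\le2\|\psi\|_\infty\|\varphi\|_2.
\end{equation}
To prove this, let $\bm z'$ be an independent copy of $\bm z$, and let $\bm v$ be the entrywise product of $\bm y(\bm z)$ and $\bm y(\bm z')$.
By the Cauchy--Schwarz inequality, the square of the left side is at most
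\[
 \|\psi\|_\infty^2\|\varphi\|_2^2\sum_{d=0}^{2D}\beta^{2d}\,\Ex|e_d(\bm v)|,
\]
where $e_d$ is the elementary symmetric polynomial of degree $d$.
The variables $t=\sum_{i\in I}z_iz_i'$ and $u=\sum_{j\in J}(2z_j-1)(2z_j'-1)$ are independent.
The entries of $\bm v$ have sum $tu$ and sum of squares $tm$.
So, for complex $\zeta$,
\[
 \Bigl|\prod_{i,j}(1+\zeta v_{ij})\Bigr|\le\exp\bigl(|\zeta|\,t|u|+|\zeta|^2tm/2\bigr).
\]
For $d\ge1$, Cauchy's estimate on the circle $|\zeta|=1/(t(|u|+\sqrt m))$ gives $|e_d(\bm v)|\le\eu\,t^d(|u|+\sqrt m)^d$; this bound is trivial if $t=0$.
Since $t$ is binomial with mean one, its factorial moments are at most one, and $\Ex\,t^d\le d^d$.
Since $u$ is a sum of $m$ random signs, $\Ex(|u|+\sqrt m)^d\le(2\sqrt{dm})^d$.
Thus $\beta^{2d}\Ex|e_d(\bm v)|\le\eu\,2^{-d}$ for $1\le d\le2D$.
The sum over $d$ is at most $1+\eu<4$, which proves \eqref{eq:product}.

Finally, apply $T_\rho$ in the variable $\bm c$ to \eqref{eq:factor}.
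We get
\[
 T_\rho\Gamma=\tr(\bm F\bm P)+\tr\bigl(\bm F(T_\rho\bm Q-\bm P)\bigr)+T_\rho\bigl(\Gamma\,\one[\bm c\text{ is not good}]\bigr).
\]
The test $\mathcal L$ is nonnegative on the first term.
By \eqref{eq:product}, applied entry by entry, its absolute value on the second term is at most $2\cdot s'm^4\cdot s'\cdot4s'2^{-D}\le1$.
Applying \eqref{eq:product} to each of the $m^3+1$ products that make up $\Gamma$ bounds its absolute value on the third term by $2m^4m^{-2m}\le1$.
Therefore
\[
 -2\le\mathcal L(T_\rho\Gamma)=3\Lambda\,\Ex h(\bm z)-\rho\beta\,\Ex\|\bm y(\bm z)\|^2=6\Lambda\lambda m-\rho\beta m^2.
\]
Since $\Lambda\lambda m\ge1$, we conclude that $\Lambda\ge\rho\beta m/(8\lambda)$, which is the stated bound.
For $K_n$, take $m=\lfloor\sqrt{n/2}\rfloor$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every graph of bilinear terms, we determined up to absolute constants how far the SDP-RLT gap can exceed the gap between the envelopes.
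The answer is governed by unbalanced dense bipartite subgraphs, and it is attained away from the half-integral points that govern RLT.
In $n$ variables, the semidefinite constraint lowers the worst ratio from order $\sqrt n$ to order $(n/\ln n)^{1/4}$.
Forests are the graphs on which the two relaxations agree~\citep{source}; unions of boundedly many forests are the graphs on which either one stays within a constant factor of the convex hull.
Every semidefinite relaxation of polynomial size for the complete graph loses a factor $n^{1/8-o(1)}$.
Finding the best exponent between $1/8$ and $1/4$ remains open.

\end{document}
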